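\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\def\la{\lambda}
\def\La{\Lambda}
\def\vp{\varphi}
\def\ve{\varepsilon}
\def\R{\mathbb R}
\def\ones{\mathbf 1}
\def\HH{\mathcal H}
\def\CC{\mathcal C}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title{Which Delays Permit Consensus?\\
A Classification for Linear Averaging with Bounded Time-Varying Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard conditions for consensus over time-varying graphs tolerate all bounded communication delays. We ask whether consensus itself is equally insensitive to delays. For a continuous-time linear averaging algorithm with bounded nonnegative weights and no self-delays, consider the set of constant link delays under which consensus is reached from every initial time and history. We find all sets that arise in this way. For two agents, the set is empty or contains all delays. For three agents, its complement is empty or a product of six rays, which are given by an explicit formula. For four or more agents, the possible sets are exactly the $G_\delta$ sets. Thus an arbitrarily small delay can destroy or create consensus, and a network can reach consensus precisely when its delay is irrational. These examples need only weights $0$ and $1$, and their integrated graph is complete and symmetric on consecutive time windows of at most logarithmically growing length; this order of growth cannot be lowered. For three agents we also show that decreasing bounded time-varying delays never destroys consensus.
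\end{abstract}

\section{Introduction}

Iterative averaging is the basic mechanism by which networked agents come to an agreement~\cite{RenBeard}. When each agent knows its own value but receives the values of the others with a lag, the continuous-time averaging algorithm takes the form
\begin{equation}\label{eq.sys}
\dot x_i(t)=\sum_{j\ne i}a_{ij}(t)\bigl(x_j(t-h_{ij}(t))-x_i(t)\bigr),\qquad i=1,\ldots,n.
\end{equation}
Here $A(t)=(a_{ij}(t))$ is the matrix of weights and $H(t)=(h_{ij}(t))$ is the matrix of delays. Both are nonnegative and bounded throughout this paper. The main problem is to decide whether the values $x_i(t)$ have a common limit.

Sufficient conditions for this have been obtained along two lines. The first asks the graph to be connected often enough. Uniform connectivity is the classical assumption~\cite{Moreau,Muenz}. It has recently been weakened in~\cite{BCGR} for the undelayed algorithm and in~\cite{CCP} for the delayed one. The second line combines a minimal connectivity requirement with reciprocity of the interactions~\cite{HT,MG,MH}. Proskurnikov and Calafiore~\cite{PC20,PC23} proved that repeated, possibly aperiodic, connectivity withstands delays, and that so does connectivity of the persistent interactions combined with non-instantaneous type-symmetry. The conditions in~\cite{PC20} refer to a sequence of time windows, on which the integrals of the weights must be uniformly bounded.

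These results on delays share a feature: a hypothesis on $A$ alone yields consensus for \emph{all} bounded $H$. The familiar counterexamples do not separate one bounded delay from another either. Martin and Hendrickx~\cite[Section~III-B]{MH} showed that the bound on the integrals cannot be dropped, and an example in~\cite{BCGR} shows that connectivity on windows of logarithmic length is not enough, but in both cases consensus fails already without delays. The classical examples in which delays are to blame use unbounded delays~\cite{BT}. One might therefore guess that, for bounded weights and delays, consensus is a property of $A$ alone. This leads to the question studied here:
\begin{quote}
\emph{For a fixed $A(\cdot)$, what can the set of delays that permit consensus look like?}
\end{quote}

We answer it completely for constant, link-dependent delays. The guess is correct for $n=2$. For $n=3$ it is false, but smaller delays are always at least as good as larger ones, and each link has an explicit delay threshold. For $n\ge4$ no such order survives: the set is a countable intersection of open sets, and every such intersection occurs. The networks that realize these sets satisfy both alternative hypotheses of~\cite[Theorem~1]{PC20}. They violate only its bound on the integrals, and only by a logarithm.

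We are not aware of earlier work on this question for~\eqref{eq.sys}. For some time-invariant protocols of higher order, a longer delay is known to restore consensus by removing an instability~\cite{CO}. That mechanism is absent from~\eqref{eq.sys}, whose solutions never leave the range of their initial values. Descriptions of stability sets by their Borel class are known for linear differential systems depending on a parameter, see e.g.~\cite{Barabanov}. Our construction uses an idea of~\cite{MH}: long one-way attraction can make the subsequent reciprocal interaction harmless.

\section{Preliminaries}

We write $\ones$ for the vector of ones and $\|\cdot\|$ for the largest absolute value of an entry of a vector or matrix. Inequalities between matrices are entrywise. For $v\in\R^n$, let $\osc v=\max_iv_i-\min_iv_i$. A $G_\delta$ subset of a metric space is a countable intersection of its open subsets.

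\subsection{Weights and graphs}

Let $n\ge2$. A \emph{weight matrix} is a measurable function $A(t)$, $t\ge0$, with $a_{ii}=0$ and $0\le a_{ij}(t)\le\bar a$ for some finite $\bar a$. We put $A(t)=0$ for $t<0$. Given $0=t_0<t_1<\ldots$ with $t_p\to\infty$, and $\ve>0$, let $G_{p,\ve}$ be the graph that has an arc from $j$ to $i$ whenever $\int_{t_p}^{t_{p+1}}a_{ij}\,dt\ge\ve$. Also let
\[
M_p=\max_{i,j}\int_{t_p}^{t_{p+1}}a_{ij}(t)\,dt .
\]
A graph is \emph{quasi-strongly connected} if it has a node, called a root, from which all nodes can be reached.

In the terminology of~\cite{PC20}, $A$ is \emph{repeatedly strongly connected} if, for some $\ve$, all $G_{p,\ve}$ are strongly connected. It is \emph{non-instantaneously type-symmetric} if $\int_{t_p}^{t_{p+1}}a_{ij}\,dt\le K\int_{t_p}^{t_{p+1}}a_{ji}\,dt$ for a constant $K$ and all $i,j,p$. Theorem~1 of~\cite{PC20} guarantees consensus under bounded delays if $\sup_pM_p<\infty$ and either the first property holds, or the second holds and the links with non-integrable weights form a connected graph.

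\subsection{Delays and consensus sets}

A \emph{delay matrix} is a family $H=(h_{ij}(\cdot))_{i\ne j}$ of bounded nonnegative measurable functions. The symbol $\bar h$ denotes any positive upper bound for them. A solution of~\eqref{eq.sys} starting at $\xi\ge0$ is bounded and Borel measurable on $[\xi-\bar h,\xi]$, is locally absolutely continuous on $[\xi,\infty)$, and obeys~\eqref{eq.sys} for almost all $t\ge\xi$. Each such initial history determines a unique solution.

Let $d=n(n-1)$. The constant delay matrices form the space $\HH=[0,\infty)^d$.

\begin{defn}
The pair $(A,H)$ \emph{reaches consensus} if every solution of~\eqref{eq.sys}, whatever its starting time, converges to a multiple of $\ones$. The \emph{consensus set} of $A$ is
\[
\CC(A)=\{H\in\HH:\ (A,H)\text{ reaches consensus}\}.
\]
\end{defn}

\section{Main results}

We begin with networks of at least four agents.

\begin{thm}\label{thm.four}
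Let $n\ge4$. A set $\CC\subseteq\HH$ is the consensus set of some weight matrix if and only if it is a $G_\delta$ set. In that case a matrix $A$ with $\CC(A)=\CC$ can be chosen with the following properties.
\begin{enumerate}[(a)]
\item Each weight takes only the values $0$ and $1$, and its switching instants are at least one time unit apart.
\item There is a sequence $0=t_0<t_1<\ldots$ such that
\begin{equation}\label{eq.windows}
\int_{t_p}^{t_{p+1}}a_{ij}(t)\,dt=M_p\ge1\quad\forall i\ne j,\qquad t_{p+1}-t_p\le C_n\ln(p+2),
\end{equation}
where $C_n$ depends only on $n$.
\item For every $H\in\HH$ there is a time-varying delay matrix $H'$ such that $H'(t)\to H$ as $t\to\infty$ and $(A,H')$ does not reach consensus.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor.common}
Let $n\ge4$ and let all links have the same constant delay $h$. The possible sets of values $h$ for which consensus is reached are exactly the $G_\delta$ subsets of $[0,\infty)$. In particular, there are weight matrices that reach consensus exactly when $h=0$, exactly when $h>0$, or exactly when $h$ is irrational. None reaches consensus exactly when $h$ is rational.
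\end{cor}

Indeed, the diagonal section of a $G_\delta$ set is a $G_\delta$ set. A given $G_\delta$ set $E\subseteq[0,\infty)$ is obtained from $\CC=\{H:h_{12}\in E\}$. The last assertion follows from Baire's theorem.

\begin{rem}
By~\eqref{eq.windows}, the matrices in Theorem~\ref{thm.four} are non-instantaneously type-symmetric with $K=1$, and all graphs $G_{p,1}$ are complete. Hence the assumption $\sup_pM_p<\infty$ in~\cite{PC20} cannot be replaced by the assumption that the undelayed algorithm reaches consensus. By (c) with $\CC=\HH$, even consensus under all constant delays is not a substitute for it.
\end{rem}

The logarithm in~\eqref{eq.windows} cannot be replaced by $o(\ln p)$. This follows from a quantitative form of the usual contraction argument, which we include for completeness without optimizing the constant.

\begin{prop}\label{prop.log}
Let $n\ge2$. Suppose that, for some $\ve>0$, all graphs $G_{p,\ve}$ are quasi-strongly connected, and that $M_p\le(\ln p)/(4n^2)$ for all large $p$. Then $(A,H)$ reaches consensus for every delay matrix $H$.
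\end{prop}

We turn to smaller networks, for which time-varying delays can be treated as well. Let $n=3$. For an ordered pair $i\ne k$, let $j$ be the remaining agent and put
\begin{equation}\label{eq.J}
J_{ik}(H)=\int_0^\infty a_{ik}(t)\int_{t-\bar h}^{t-h_{ik}(t)}a_{kj}(s)\,ds\,dt\in[0,\infty].
\end{equation}
This integral measures the recent information about $j$ that $i$ receives through $k$ and would have missed under the maximal delay $\bar h$.

\begin{thm}\label{thm.three}
Let $A$ be a weight matrix, let $H$ be a delay matrix bounded by $\bar h$, and let $\bar H$ be the constant delay matrix with all entries equal to $\bar h$.
\begin{enumerate}[(i)]
\item For $n=2$, the pair $(A,H)$ reaches consensus if and only if $(A,\bar H)$ does.
\item For $n=3$, the pair $(A,H)$ reaches consensus if and only if $(A,\bar H)$ does or at least one of the six integrals $J_{ik}(H)$ is infinite.
\end{enumerate}
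\end{thm}

No connectivity or reciprocity is assumed here. Since $J_{ik}$ is non-increasing in $H$ and satisfies $J_{ik}(\min(H,H'))\le J_{ik}(H)+J_{ik}(H')$, we obtain the following.

\begin{cor}
Let $n=3$ and let $H,H'$ be delay matrices. If $(A,H)$ reaches consensus and $H'(t)\le H(t)$ for all $t$, then $(A,H')$ reaches consensus. If consensus fails under both $H$ and $H'$, then it fails under their entrywise minimum.
\end{cor}

Both statements are false for $n\ge4$, by Theorem~\ref{thm.four}. Our last result completes the classification.

\begin{thm}\label{thm.class}
For $n=2$, the consensus sets are $\emptyset$ and $\HH$. For $n=3$, the consensus sets are exactly $\HH$ and the sets
\[
\HH\setminus\prod_{i\ne k}R_{ik},\qquad\text{where each $R_{ik}$ is $[m_{ik},\infty)$ or $(m_{ik},\infty)$ with $0\le m_{ik}<\infty$.}
\]
If $n=3$ and $\CC(A)\ne\HH$, then these rays are given by
\begin{equation}\label{eq.rays}
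R_{ik}=\Bigl\{h\ge0:\int_h^T\rho_{ik}(r)\,dr<\infty\ \ \forall T>h\Bigr\},\qquad
\rho_{ik}(r)=\int_0^\infty a_{ik}(t)a_{kj}(t-r)\,dt,
\end{equation}
where $j$ is the agent different from $i$ and $k$.
\end{thm}

For instance, the choice $R_{ik}=(0,\infty)$ gives three agents that reach consensus under constant delays if and only if at least one link is undelayed.

\section{Technical propositions}

This section collects the tools used in the proofs. The lemmas are proved in Section~\ref{sec.proofs}. For a solution starting at $\xi$ and for $t\ge\xi$, let
\[
\la(t)=\min_i\inf_{[t-\bar h,t]}x_i,\qquad \La(t)=\max_i\sup_{[t-\bar h,t]}x_i,\qquad D(t)=\La(t)-\la(t).
\]
The following maximum principle is the only result on consensus that we import.

\begin{prop}[{\cite[Proposition~1]{PC20}}]\label{prop.max}
Along solutions of~\eqref{eq.sys}, $\La$ does not increase and $\la$ does not decrease. The assertion about $\La$ remains true if ``$=$'' in~\eqref{eq.sys} is replaced by ``$\le$''.
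\end{prop}

Thus $D_\infty=\lim_{t\to\infty}D(t)$ exists, and the solution converges to a multiple of $\ones$ if and only if $D_\infty=0$.

Fix $\sigma\ge\xi$, and let $u$ be either $x-\la(\sigma)\ones$ or $\La(\sigma)\ones-x$. Then $u$ solves~\eqref{eq.sys} and is nonnegative on $[\sigma-\bar h,\infty)$. With $\alpha_i=\sum_ja_{ij}$, variation of constants gives, for $\sigma\le s\le t$,
\begin{equation}\label{eq.basic}
u_i(t)\ge e^{-\int_s^t\alpha_i}\Bigl(u_i(s)+\sum_{j\ne i}\int_s^ta_{ij}(r)u_j(r-h_{ij}(r))\,dr\Bigr).
\end{equation}
We put $\theta=e^{-(n-1)\bar a\bar h}$. The exponential in~\eqref{eq.basic} is at least $\theta^l$ when $t-s\le l\bar h$.

The first lemma says that an agent holding an extreme value has hardly moved in the recent past.

\begin{lem}\label{lem.flat}
For any solution, the function $\omega(t)=D(t-2\bar h)-D(t+\bar h)\ge0$ is integrable on $[\xi+2\bar h,\infty)$. If $t\ge\xi+2\bar h$, $x_i(t)=\min_lx_l(t)$ and $x_j(t)=\max_lx_l(t)$, then for all $s\in[t-2\bar h,t]$
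\begin{equation}\label{eq.flat}
0\le x_i(s)-\la(t-2\bar h)\le\theta^{-3}\omega(t),\qquad
0\le\La(t-2\bar h)-x_j(s)\le\theta^{-3}\omega(t).
\end{equation}
In particular, $\osc x(t)\to D_\infty$.
\end{lem}

The second lemma allows us to disprove consensus with an approximate solution.

\begin{lem}\label{lem.approx}
Let $y$ be locally absolutely continuous on a half-line, with $\liminf_{t\to\infty}\osc y(t)>0$. If the residuals
\[
f_i(t)=\dot y_i(t)-\sum_{j\ne i}a_{ij}(t)\bigl(y_j(t-h_{ij}(t))-y_i(t)\bigr)
\]
are integrable near $+\infty$, then $(A,H)$ does not reach consensus.
\end{lem}

The main step towards Theorem~\ref{thm.four} is a family of networks for which consensus is decided by an explicit series. Its $N$th term is largest when the delays equal a prescribed matrix $\eta^N$.

\begin{lem}\label{lem.series}
Let $n\ge4$. There is a continuous function $\Phi:\R^d\to(0,1)$ with
\begin{equation}\label{eq.peak}
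\sup_{\|Z\|\ge r}\Phi(Z)<\Phi(0)\qquad\forall r>0
\end{equation}
and the following property. For $N=2,3,\ldots$, let $\gamma_N\in(0,1]$ and $\eta^N\in\HH$ with $\|\eta^N\|\le N$ be given. Then there are a weight matrix $A$ satisfying (a) and (b) of Theorem~\ref{thm.four} and a partition of $[0,\infty)$ into consecutive intervals $I_2,I_3,\ldots$ such that, for every delay matrix $H$ equal to a constant $H^N$ on each $I_N$,
\begin{equation}\label{eq.series}
(A,H)\text{ reaches consensus}\iff\sum_{N\ge2}\Bigl(\frac{\Phi(H^N-\eta^N)}{\gamma_N}\Bigr)^N=\infty .
\end{equation}
\end{lem}

\section{Proofs}\label{sec.proofs}

\subsection{Proof of Lemma~\ref{lem.flat}}

Since $D$ is nonnegative and non-increasing, telescoping gives $\int\omega\,dt\le3\bar hD(\xi)$. Let $u=x-\la(t-2\bar h)\ones$. By~\eqref{eq.basic}, on $[t,t+\bar h]$ every component of $u$ is at least $\theta u_i(t)\ge\theta^3u_i(s)$. Hence
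\[
\theta^3u_i(s)\le\la(t+\bar h)-\la(t-2\bar h)\le\omega(t).
\]
The estimate for $x_j$ follows by passing to $-x$. Finally, $0\le D(t-2\bar h)-\osc x(t)\le2\theta^{-3}\omega(t)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem.approx}}

For large $\sigma$, let $x$ be the solution starting at $\sigma$ with the same history as $y$. Put $F(t)=\int_\sigma^t\|f\|\,ds$ for $t\ge\sigma$ and $F(t)=0$ for $t<\sigma$. As $F$ is non-decreasing, both functions $\pm(y-x)-F\ones$ satisfy~\eqref{eq.sys} with ``$\le$''. Their initial histories vanish, so they are nonpositive by Proposition~\ref{prop.max}. Thus $\|y(t)-x(t)\|\le\int_\sigma^\infty\|f\|\,ds$ for $t\ge\sigma$. If $\sigma$ is large enough, then $\liminf\osc x(t)>0$. \qed

\subsection{Proof of Lemma~\ref{lem.series}}

Two agents will store two disagreeing values, and a third will carry a signal proportional to their difference. A fourth agent echoes the signal back, with least loss when the link has a prescribed delay. The part of the signal that survives many echoes on all links is then used to reduce the disagreement.

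\medskip\noindent\textbf{Step 1: operations.} This step applies to any $n$. We say that $i$ \emph{listens to} $j$ when $a_{ij}=1$; weights that are not mentioned are zero. The matrix $A$ is a concatenation of \emph{operations} of finite duration, each preceded by a \emph{pause} during which $A=0$. If the pause is no shorter than the delays, the relevant history is constant when the operation begins. The state at its end is then a linear function of the state at its beginning. By Proposition~\ref{prop.max}, this function is given by a stochastic matrix, so it increases neither $\|\cdot\|$ nor $\osc$.

In a \emph{copy} $i\leftarrow j$ of length $L$, agent $i$ listens to $j$ for a time $L$. Its effect is
\[
x_i\mapsto x_j+e^{-L}(x_i-x_j).
\]
The corresponding \emph{ideal copy} is the stochastic map $x_i\mapsto x_j$. Suppose that a finite sequence of operations takes $v$ to $v'$, and takes $v$ to $\tilde v$ after some of its copies, of lengths $L_1,\ldots,L_m$, have been made ideal. Replacing these copies one at a time gives
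\begin{equation}\label{eq.error}
\|v'-\tilde v\|\le(e^{-L_1}+\ldots+e^{-L_m})\osc v .
\end{equation}

A \emph{register} is a value that we keep track of, stored at some agent. Any $r\le n-1$ registers stored at distinct agents can be moved to any prescribed distinct agents by at most $2r$ ideal copies. Indeed, treat the registers in turn. If the destination is occupied by another register, copy that one to a free agent; then copy the current register to its destination. Registers already placed are not disturbed. The copies used depend only on the positions of the registers.

\medskip\noindent\textbf{Step 2: the echo.} Let $i,j,z$ be distinct agents and let $\tau\ge0$. The \emph{echo} with parameter $\tau$ is the following operation of duration $\tau+3$, described in local time:
\begin{itemize}
\item $j$ listens to $i$ on $[0,1)$ and to $z$ on $[2,\tau+3)$;
\item $i$ listens to $j$ on $[\tau+1,\tau+2)$.
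\end{itemize}
Let the delays be constant during the echo, and suppose that it begins with $x_i=1$ and $x_j=x_z=0$. Agent $z$ does not move, and agent $i$ does not move before time $1$. Therefore $x_j(t)=\vp(t)$ during the echo and the preceding pause, where
\[
\vp(t)=\begin{cases}0,&t\le0,\\ 1-e^{-t},&0\le t\le1,\\ 1-e^{-1},&1\le t\le2,\\ (1-e^{-1})e^{2-t},&t\ge2.\end{cases}
\]
The final value of $x_i$ is thus $g(h_{ij}-\tau)$, where
\[
g(r)=e^{-1}+\int_1^2e^{s-2}\vp(s-r)\,ds .
\]
The continuous function $\vp$ attains its maximum exactly on $[1,2]$. Hence
\[
e^{-1}\le g(r)<g(0)=e^{-1}+(1-e^{-1})^2<1\qquad\forall r\ne0 .
\]
Moreover, $g$ is continuous and tends to $e^{-1}$ as $|r|\to\infty$. It follows that
\[
\Phi(Z)=\prod_{i\ne j}g(z_{ij})
\]
is continuous, satisfies~\eqref{eq.peak}, and obeys $e^{-d}\le\Phi<1$.

A \emph{probe} of order $N$ consists of $N$ repetitions of two operations: a copy $j\leftarrow z$ of length $2N$, followed by the echo. It involves only $i,j,z$ and changes only $x_i$ and $x_j$. If $x_j=x_z$ at its beginning, then by linearity and invariance under adding constants it multiplies $x_i-x_z$ by some number $\Gamma_{ij}\in[0,1]$. With ideal copies this number would be $g(h_{ij}-\tau)^N\ge e^{-N}$. By~\eqref{eq.error}, applied to these three agents, the difference is at most $Ne^{-2N}\le e^{-N}/2$. Thus
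\begin{equation}\label{eq.gamma}
\tfrac12\,g(h_{ij}-\tau)^N\le\Gamma_{ij}\le2\,g(h_{ij}-\tau)^N .
\end{equation}

\medskip\noindent\textbf{Step 3: a round.} Fix $N\ge2$ and $\eta\in\HH$ with $\|\eta\|\le N$. All pauses in a round have length $N$. A \emph{long copy} has length $2dN^2$, and registers are moved by long copies. At the beginning, agents $1$ and $2$ hold registers $X$ and $Y$. The round consists of four parts.
\begin{enumerate}[1)]
\item Perform a long copy $3\leftarrow2$, and then a copy $3\leftarrow1$ of length $N^2$. The value of agent $3$ becomes a third register $S$.
\item For each ordered pair $i\ne j$ in turn, move the three registers so that $S$ is at $i$ and no register is at $j$. This is possible because $n\ge4$. Let $z$ be the agent holding $X$. Perform a long copy $j\leftarrow z$, and then the probe of order $N$ on $i,j,z$ with $\tau=\eta_{ij}$. The new value of $x_i$ is the new $S$.
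\item Discard $X$ and move $S,Y$ to agents $1,2$. Perform a \emph{balancing} copy $i\leftarrow j$ for all $i\ge3$ and $j\ne i$. Move $S,Y$ to agents $3,4$. Perform a balancing copy $i\leftarrow j$ for all $i\le2$ and $j\ne i$. Move $S,Y$ back to agents $1,2$.
\item Perform the long copies $i\leftarrow1$ for $i=3,\ldots,n$.
\end{enumerate}
The number of long copies is at most $1+7d+(4+2+2)+(n-2)\le8d$. Let $T$ be the duration of the round without the balancing copies. There are $O(1)$ operations of length $O(N^2)$, and $O(N)$ other operations and pauses of length $O(N)$, so $T=O(N^2)$. Here and below, the implied constants depend only on $n$. Choose the length of each balancing copy so that the integral of the corresponding weight over the round equals $T+1$. These lengths lie in $[1,T+1]$, and the whole round lasts $O(N^2)$.

Suppose now that during the round the delays form a constant matrix $H$ with $\|H\|\le N$. Let the round take $v$ to $v'$. Let $\tilde v$ be the result when the long copies, and only these, are made ideal. In this idealized round, part~1 gives $S-X=e^{-N^2}(v_2-v_1)$. Each probe multiplies $S-X$ by $\Gamma_{ij}$ and leaves $X,Y$ intact. The balancing copies change no register. Consequently
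\[
\tilde v_2=v_2,\qquad\tilde v_l=v_1+q(v_2-v_1)\quad(l\ne2),\qquad\text{where }q=e^{-N^2}\prod_{i\ne j}\Gamma_{ij}\le\tfrac14 .
\]
By~\eqref{eq.gamma},
\begin{equation}\label{eq.q}
2^{-d}e^{-N^2}\Phi(H-\eta)^N\le q\le2^de^{-N^2}\Phi(H-\eta)^N .
\end{equation}
In particular, $q\ge2^{-d}e^{-N^2-dN}$. Since $d\ge12$ and $N\ge2$,
\[
\ln(32d\cdot2^d)+dN+N^2\le2d+dN+N^2\le2dN^2 .
\]
Thus $8de^{-2dN^2}\le q/4$, and~\eqref{eq.error} gives $\|v'-\tilde v\|\le(q/4)\osc v$. We conclude that
\begin{equation}\label{eq.round}
\osc v'\le(1-q)|v_2-v_1|+\frac q2\osc v,\qquad
v_2'-v_1'\ge(1-q)(v_2-v_1)-\frac q2\osc v .
\end{equation}

\medskip\noindent\textbf{Step 4: concatenation.} For $N=2,3,\ldots$, let the interval $I_N$ consist of $\lceil e^{N^2}\gamma_N^{-N}\rceil$ rounds with parameters $N$ and $\eta^N$. Number all rounds $p=0,1,\ldots$, and let $t_p$ be the beginning of round $p$. In each operation a link is either inactive or active on a single interval of length at least $1$, so (a) holds. The equalities in~\eqref{eq.windows} hold by the choice of the balancing copies. A round in $I_N$ with $N\ge3$ has index $p\ge e^{(N-1)^2}$. Hence $N^2\le6\ln(p+2)$, and this also holds for $N=2$. This proves (b).

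Let $H$ be as in the lemma. From some round on we have $N\ge\bar h$, so Step~3 applies; denote its number $q$ by $q_p$. By~\eqref{eq.q}, the sum of $q_p$ over the rounds in $I_N$ lies between $2^{-d}$ and $2^{d+1}$ times the $N$th term in~\eqref{eq.series}. It remains to show that consensus is equivalent to $\sum q_p=\infty$.

By~\eqref{eq.round}, every solution satisfies $\osc x(t_{p+1})\le(1-q_p/2)\osc x(t_p)$ for large $p$. If $\sum q_p=\infty$, then $\osc x(t_p)\to0$, and $D_\infty=0$ by Lemma~\ref{lem.flat}.

Let $\sum q_p<\infty$. Start a solution at the beginning of a round with $N\ge\bar h$, from the constant history $(0,1,0,\ldots,0)^\top$. Put $\delta_p=x_2(t_p)-x_1(t_p)$. Initially $\delta_p>0$ and $\osc x(t_p)\le2\delta_p$. Whenever these two inequalities hold,~\eqref{eq.round} gives
\[
\delta_{p+1}\ge(1-2q_p)\delta_p\ge\delta_p/2,\qquad\osc x(t_{p+1})\le\delta_p\le2\delta_{p+1}.
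\]
They therefore hold in all later rounds, and $\delta_p$ stays above $\prod_l(1-2q_l)>0$. Consensus fails. \qed

\subsection{Proof of Theorem~\ref{thm.four}}

\textbf{Necessity.} Let $\xi\ge0$ be an integer and let $\pi$ be a vector polynomial with rational coefficients. For $H\in\HH$, let $x(\cdot;H)$ be the solution that equals $\pi$ up to time $\xi$. Let $D_{\xi,\pi}(t;H)$ be its function $D$, computed with $\bar h=\|H\|+1$. When $H$ ranges over a bounded set, these solutions are uniformly bounded and uniformly Lipschitz on compact time intervals. Hence $\Delta(t)=\sup_{s\le t}\|x(s;H)-x(s;H')\|$ satisfies
\[
\Delta(t)\le c\int_\xi^t\bigl(\Delta(s)+\|H-H'\|\bigr)\,ds
\]
there, for some constant $c$. By Gronwall's inequality, $D_{\xi,\pi}(t;H)$ is continuous in $H$ for each $t\ge\xi$. We claim that
\[
\CC(A)=\bigcap_{\xi,\pi}\ \bigcap_{m\ge1}\ \bigcup_{t\ge\xi}\{H\in\HH:\ D_{\xi,\pi}(t;H)<1/m\},
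\]
which is a $G_\delta$ set. The inclusion $\subseteq$ is clear. If $H$ belongs to the right-hand side, then all the solutions just described have $D_\infty=0$. Any other solution is continuous on $[\xi-\bar h,\xi]$ for a large integer $\xi$, and is there within an arbitrarily small $\ve$ of some $\pi$. By Proposition~\ref{prop.max}, the two solutions remain within $\ve$ of each other. Thus $D_\infty\le2\ve$ for every $\ve>0$, which proves the claim.

\medskip\noindent\textbf{Sufficiency.} Write $\CC=\bigcap_{k\ge1}O_k$, where $O_1\supseteq O_2\supseteq\ldots$ are open in $\HH$. On $O_k$ define
\[
\psi_k(H)=\|H\|+1/\dist(H,\HH\setminus O_k),
\]
omitting the second term if $O_k=\HH$. For $l=0,1,\ldots$, put
\[
Q_{kl}=\{H\in O_k:l\le\psi_k(H)\le l+1\},\qquad W_{kl}=\{H\in O_k:l-1<\psi_k(H)<l+2\}.
\]
For fixed $k$, the sets $Q_{kl}$ are compact and cover $O_k$. The sets $W_{kl}\supseteq Q_{kl}$ are open, and each point belongs to at most three of them.

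For $\eta\in Q_{kl}$, choose $0<r\le1/(k+l)$ such that the ball $B=\{H\in\HH:\|H-\eta\|<r\}$ lies in $W_{kl}$. By~\eqref{eq.peak}, we can choose $\gamma$ with
\[
\beta:=\sup_{\|Z\|\ge r}\Phi(Z)<\gamma<\Phi(0).
\]
The open set $V=\{H\in\HH:\Phi(H-\eta)>\gamma\}$ contains $\eta$. For each $(k,l)$, retain finitely many of these choices whose sets $V$ cover $Q_{kl}$. List all retained choices, keeping those for different $(k,l)$ as separate entries, and denote their data by $\eta_{(\nu)},\gamma_{(\nu)},r_\nu,\beta_\nu,B_\nu,V_\nu$, $\nu=1,2,\ldots$. The list may be finite or empty. If it is infinite, then $r_\nu\to0$.

Choose integers $2\le N_1<N_2<\ldots$ such that
\[
N_\nu\ge\|\eta_{(\nu)}\|,\qquad(\beta_\nu/\gamma_{(\nu)})^{N_\nu}\le2^{-\nu}.
\]
Apply Lemma~\ref{lem.series} with $(\eta^N,\gamma_N)=(\eta_{(\nu)},\gamma_{(\nu)})$ for $N=N_\nu$, and with $(\eta^N,\gamma_N)=(0,1)$ for all other $N$. The resulting $A$ satisfies (a) and (b). The terms of~\eqref{eq.series} with $N\notin\{N_\nu\}$ are at most $\Phi(0)^N$ and have a finite sum. The term with index $N_\nu$ exceeds $1$ if $H^{N_\nu}\in V_\nu$, and is at most $2^{-\nu}$ if $H^{N_\nu}\notin B_\nu$.

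Let the delay matrix be a constant $H$. If $H\in\CC$, then every $k$ supplies an index $\nu$ with $H\in V_\nu$, so the series diverges. If $H\notin\CC$, then $H$ lies in only finitely many $O_k$, hence in finitely many $W_{kl}$, and hence in finitely many $B_\nu$. The series then converges. Thus $\CC(A)=\CC$.

To prove (c), fix $H\in\HH$. On each interval $I_{N_\nu}$ with $H\in B_\nu$, define $H'(t)$ by adding $2r_\nu$ to all entries of $H$. Elsewhere put $H'(t)=H$. Then $H'$ is bounded, $H'(t)\to H$, and the value of $H'$ on $I_{N_\nu}$ lies outside $B_\nu$ for every $\nu$. The series in~\eqref{eq.series} converges, so consensus fails. \qed

\subsection{Proof of Proposition~\ref{prop.log}}

Each $G_{p,\ve}$ has an arc, so $t_{p+1}-t_p\ge\ve/\bar a$. Fix a solution and a large $p$. Put
\[
w=\lceil\bar a\bar h/\ve\rceil+1,\qquad \bar M=\frac{\ln(p+nw)}{4n^2},\qquad\kappa=(n-1)(\bar a\bar h+2\bar M).
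\]
Let $u=x-\la(t_p)\ones$ and $u'=\La(t_p)\ones-x$. At time $t_p$, the sets $P=\{i:u_i\ge\delta\}$ and $P'=\{i:u_i'\ge\delta\}$ with $\delta=D(t_p)/2$ cover all agents.

Suppose that at a time $t_s$ with $p\le s\le p+(n-2)w$, the sets $P,P'$ for some threshold $\delta$ cover all agents, but neither contains all of them. Let $t_l$ be the first member of the sequence with $t_l\ge t_s+\bar h$. Then $l+1\le s+w$. Since $t_{l-1}<t_s+\bar h$, we have $\int_{t_s}^{t_{l+1}}\alpha_i\,dt\le\kappa$ for all $i$. A root of $G_{l,\ve}$ belongs to one of the two sets, say $P$, so some arc of this graph leads from $P$ to its complement. Multiply $\delta$ by $\min(1,\ve)e^{-2\kappa}$. By~\eqref{eq.basic}, at time $t_{l+1}$ both sets retain their members, and $P$ gains the endpoint of that arc.

Initially $|P|+|P'|\ge n$, so after at most $n-1$ such steps one of the sets contains all agents. Applying~\eqref{eq.basic} for a further time $\bar h$, we obtain
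\[
D(t_{p+nw})\le\bigl(1-ce^{-4(n-1)^2\bar M}\bigr)D(t_p)\le\Bigl(1-\frac{c}{p+nw}\Bigr)D(t_p),
\]
where $c>0$ does not depend on $p$. The harmonic series diverges, so $D_\infty=0$. \qed

\subsection{Proof of Theorem~\ref{thm.three}}

We prove two statements about delay matrices bounded by $\bar h$.
\begin{enumerate}[(A)]
\item If $n=3$ and some $J_{ik}(H)$ is infinite, then $(A,H)$ reaches consensus.
\item Let $n=2$, or let $n=3$ and all $J_{ik}(H)$ be finite. If consensus fails for some $(A,H')$, then it fails for $(A,H)$.
\end{enumerate}
They imply the theorem. Indeed, $J_{ik}(\bar H)=0$, so (B) applied to $\bar H$ shows that consensus under $\bar H$ implies consensus under $H$. When the hypothesis of (B) holds for $H$, the choice $H'=\bar H$ gives the converse. The remaining case is covered by (A).

\medskip\noindent\textbf{Proof of (A).} Let $j$ be the third agent. Consider a solution starting at $\xi$, and let $\sigma\ge\xi$. Denote by $J^\sigma$ the integral~\eqref{eq.J} with $t$ restricted to $[\sigma+2\bar h,\sigma+3\bar h]$. Of the two functions $x-\la(\sigma)\ones$ and $\La(\sigma)\ones-x$, choose $u$ so that $u_j(\sigma)\ge D(\sigma)/2$. Three applications of~\eqref{eq.basic} give
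\begin{align*}
u_j(t)&\ge\tfrac12\theta^4D(\sigma),&&t\in[\sigma,\sigma+4\bar h],\\
u_k(t)&\ge\tfrac12\theta^7D(\sigma)\int_{\sigma+\bar h}^ta_{kj}(s)\,ds,&&t\in[\sigma+\bar h,\sigma+4\bar h],\\
u_i(t)&\ge\tfrac12\theta^9D(\sigma)J^\sigma,&&t\in[\sigma+3\bar h,\sigma+4\bar h].
\end{align*}
We also have $J^\sigma\le(\bar a\bar h)^2$ and $J^\sigma\le\bar a\bar h\int_{\sigma+\bar h}^{\sigma+3\bar h}a_{kj}\,ds$. Hence on $[\sigma+3\bar h,\sigma+4\bar h]$ all three components of $u$ are at least $cD(\sigma)J^\sigma$, where $c=\theta^9/(2(1+\bar a\bar h)^2)$. Therefore
\[
D(\sigma)-D(\sigma+4\bar h)\ge cD_\infty J^\sigma .
\]
Sum over $\sigma=\xi,\xi+\bar h,\xi+2\bar h,\ldots$. The left-hand sides add up to at most $4D(\xi)$, whereas $\sum J^\sigma=\infty$. Thus $D_\infty=0$.

\medskip\noindent\textbf{Proof of (B).} Let $x$ be a solution for $(A,H')$ that starts at $\xi$ and has $D_\infty>0$. By Lemma~\ref{lem.flat}, $\osc x(t)\to D_\infty$. We apply Lemma~\ref{lem.approx} to $y=x$ and the delays $H$. For this it suffices to show that all functions
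\[
e_{ml}(t)=a_{ml}(t)\bigl|x_l(t-h_{ml}(t))-x_l(t-h'_{ml}(t))\bigr|,\qquad m\ne l,
\]
are integrable on $[\xi+2\bar h,\infty)$. By~\eqref{eq.flat},
\begin{equation}\label{eq.extreme}
e_{ml}(t)\le\bar a\theta^{-3}\omega(t)\quad\text{whenever $x_l(t)$ is a smallest or a largest component of $x(t)$.}
\end{equation}
This settles the case $n=2$.

For $n=3$, the half-line is covered by the six closed sets
\[
E=\{t\ge\xi+2\bar h:\ x_i(t)\le x_k(t)\le x_j(t)\},
\]
where $(i,k,j)$ is an ordering of the agents. Fix one of them. By~\eqref{eq.extreme}, only $e_{ik}$ and $e_{jk}$ remain to be estimated on $E$. Passing to $-x$ exchanges their roles, so we treat $e_{ik}$.

For a given $t$, write $u^t=x-\la(t-2\bar h)\ones$, and put
\[
b(t)=a_{ik}(t)\,u^t_k(t-h'_{ik}(t))\ge0 .
\]
We first show that $b$ is integrable on $E$. The function $\mu=\min_lx_l$ is bounded and locally Lipschitz. For almost all $t$, we have $\dot\mu(t)=\dot x_l(t)$ for every $l$ with $x_l(t)=\mu(t)$, since $x_l-\mu$ has a minimum at $t$. For such $l$, by~\eqref{eq.flat},
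\[
\dot\mu(t)=\sum_{m\ne l}a_{lm}(t)u^t_m(t-h'_{lm}(t))-\alpha_l(t)u^t_l(t),\qquad\alpha_l(t)u_l^t(t)\le2\bar a\theta^{-3}\omega(t).
\]
Thus $\dot\mu+2\bar a\theta^{-3}\omega$ is nonnegative almost everywhere, and is at least $b$ almost everywhere on $E$. Its integrals over $[\xi+2\bar h,T]$ are bounded in $T$. Hence $b$ is integrable on $E$.

Now let $t\in E$. By~\eqref{eq.basic}, $u^t_k(t-\bar h)\le\theta^{-1}u^t_k(t-h'_{ik}(t))$. For almost all $s\in[t-\bar h,t]$, the equation of agent $k$ and~\eqref{eq.flat} give
\[
\dot x_k(s)\le a_{ki}(s)u^t_i(s-h'_{ki}(s))+a_{kj}(s)u^t_j(s-h'_{kj}(s))\le\bar a\theta^{-3}\omega(t)+D(\xi)a_{kj}(s).
\]
Integrating from $t-\bar h$ to $t-h_{ik}(t)$, we get
\[
u^t_k(t-h_{ik}(t))\le\theta^{-1}u^t_k(t-h'_{ik}(t))+\bar a\bar h\theta^{-3}\omega(t)+D(\xi)\int_{t-\bar h}^{t-h_{ik}(t)}a_{kj}(s)\,ds .
\]
Both delayed values of $u^t_k$ are nonnegative, so their difference is bounded in absolute value by their sum. Consequently
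\[
e_{ik}(t)\le(1+\theta^{-1})b(t)+\bar a^2\bar h\theta^{-3}\omega(t)+D(\xi)a_{ik}(t)\int_{t-\bar h}^{t-h_{ik}(t)}a_{kj}(s)\,ds .
\]
All three terms are integrable on $E$, the last one because $J_{ik}(H)<\infty$. \qed

\subsection{Proof of Theorem~\ref{thm.class}}

The zero matrix has consensus set $\emptyset$. The constant complete graph has consensus set $\HH$, by Proposition~\ref{prop.log}. For $n=2$ there are no other possibilities, by Theorem~\ref{thm.three}(i). Let $n=3$.

\medskip\noindent\textbf{Necessity.} Suppose that $H^0\notin\CC(A)$, and let $H\in\HH$. Take any $\bar h>\max(\|H^0\|,\|H\|)$. By Theorem~\ref{thm.three}, $\bar H\notin\CC(A)$. By the same theorem and Tonelli's theorem, $H\notin\CC(A)$ if and only if all six integrals
\[
J_{ik}(H)=\int_{h_{ik}}^{\bar h}\rho_{ik}(r)\,dr
\]
are finite. This equivalence holds for every large $\bar h$. Hence $\HH\setminus\CC(A)=\prod R_{ik}$, with $R_{ik}$ given by~\eqref{eq.rays}. Each $R_{ik}$ contains $h^0_{ik}$ and contains, with any point, all larger points. It is therefore a ray of the stated form.

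\medskip\noindent\textbf{Sufficiency.} Let six rays be prescribed. We use the operations from Step~1 of the proof of Lemma~\ref{lem.series}. With each pair $i\ne k$ associate the \emph{tests} $(i,k,\tau_\nu)$, $\nu=1,2,\ldots$, where $\tau_\nu=m_{ik}$ if the prescribed ray is closed and $\tau_\nu=m_{ik}+\nu^{-1/2}$ if it is open. Arrange all tests in one sequence.

We keep two registers, initially at agents $1$ and $2$. To perform the test $(i,k,\tau)$, move the registers to $i$ and to the third agent $j$. Then perform a copy $k\leftarrow i$, followed by the \emph{gate} operation:
\[
\text{$k$ listens to $j$ on $[1,2)$,\qquad $i$ listens to $k$ on $[\tau,\tau+1)$\qquad(in local time).}
\]
Put $\bar h=1+\max m_{ik}$, so that $\tau\le\bar h$ in every test. For $l=1,2,\ldots$, let the $l$th pause have length $\bar h+l$ and the $l$th copy have length $l+1$. This defines $A$.

Consider the delays $\bar H$ and the constant initial history $(0,1,0)^\top$ at time $0$. During a gate, agent $i$ receives values of $x_k$ from local times before $\tau+1-\bar h\le1$, when $k$ has not yet moved. If the copies are ideal, these values equal $x_i$. Then no gate changes a register, and the registers stay equal to $0$ and $1$. Since $\sum_{l\ge1}e^{-l-1}<1/4$, estimate~\eqref{eq.error} shows that the true solution has $\osc x\ge1/2$ after every test. Thus $\bar H\notin\CC(A)$, and~\eqref{eq.rays} applies.

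It remains to compute the sets~\eqref{eq.rays}. Fix $h\ge0$ and $T>\max(h,\bar h)$. The pauses tend to infinity, so pairs of instants from different operations contribute only a finite amount to $\int_h^T\rho_{ik}\,dr$. Within a single operation, the weights $a_{ik}$ and $a_{kj}$ are both used only in the gates of the tests $(i,k,\tau)$. Such a gate contributes the area of the set
\[
\{(t,s)\in[\tau,\tau+1)\times[1,2):\ t-s\ge h\}.
\]
This area is zero for $h\ge\tau$, is positive for $h<\tau$, and equals $(\tau-h)^2/2$ when $0\le\tau-h\le1$.

If $h>m_{ik}$, only finitely many gates contribute, and the integral is finite. If $h<m_{ik}$, the contributions are bounded away from zero, and it is infinite. If $h=m_{ik}$, they all vanish in the case of a closed ray, and add up to $\sum_\nu1/(2\nu)=\infty$ in the case of an open ray. Hence the sets~\eqref{eq.rays} are the prescribed rays. \qed

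\begin{thebibliography}{99}

\bibitem{RenBeard} W.~Ren and R.~W.~Beard, \emph{Distributed Consensus in Multi-vehicle Cooperative Control}. Springer, 2008.

\bibitem{Moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2004; arXiv:math/0409010.

\bibitem{Muenz} U.~M\"unz, A.~Papachristodoulou, and F.~Allg\"ower, ``Consensus in multi-agent systems with coupling delays and switching topology,'' \emph{IEEE Trans. Autom. Control}, vol.~56, no.~12, 2011.

\bibitem{BCGR} M.~Bentaibi, L.~Caravenna, J.-P.~A.~Gauthier, and F.~Rossi, ``Consensus in multiagent systems under communication failure,'' arXiv:2410.10486, 2024.

\bibitem{CCP} C.~Cicolani, E.~Continelli, and C.~Pignotti, ``Asymptotic consensus and flocking under decaying persistent excitation on rooted digraphs,'' arXiv:2608.27263, 2026.

\bibitem{HT} J.~M.~Hendrickx and J.~N.~Tsitsiklis, ``Convergence of type-symmetric and cut-balanced consensus seeking systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, no.~1, 2013; arXiv:1102.2361.

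\bibitem{MG} S.~Martin and A.~Girard, ``Continuous-time consensus under persistent connectivity and slow divergence of reciprocal interaction weights,'' \emph{SIAM J. Control Optim.}, vol.~51, no.~3, 2013; arXiv:1105.2755.

\bibitem{MH} S.~Martin and J.~M.~Hendrickx, ``Continuous-time consensus under non-instantaneous reciprocity,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~9, 2016; arXiv:1409.8332.

\bibitem{PC20} A.~V.~Proskurnikov and G.~Calafiore, ``New results on delay robustness of consensus algorithms,'' arXiv:2009.02714, 2020.

\bibitem{PC23} A.~V.~Proskurnikov and G.~C.~Calafiore, ``Delay robustness of consensus algorithms: Continuous-time theory,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~9, pp.~5301--5316, 2023.

\bibitem{BT} D.~P.~Bertsekas and J.~N.~Tsitsiklis, \emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem{CO} R.~Cepeda-Gomez and N.~Olgac, ``A consensus protocol under directed communications with two time delays and delay scheduling,'' arXiv:1407.1027, 2014.

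\bibitem{Barabanov} E.~A.~Barabanov, ``Structure of stability and asymptotic stability sets of families of linear differential systems with parameter multiplying the derivative: I,'' \emph{Differential Equations}, vol.~46, 2010.

\end{thebibliography}
\end{document}
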